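# A Short Proof of the Worst-case Service Time Formula for Robust Vehicle Routing under Travel-time Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a fixed vehicle route with time windows and uncertain travel times. Campos, Coelho and Munari showed that, for a compact convex uncertainty set, the worst-case earliest service start time at a node is determined by one linear maximization for each subpath ending there. We give a short, self-contained proof of their theorem. Instead of solving the recursion for the service start times, we write down a schedule that leaves the depot late and never waits, and check that it respects the opening times. The proof needs no auxiliary formula, no continuity argument and no search for the last node at which the vehicle waits. It applies to every nonempty uncertainty set on which the subpath maxima are attained, with deviations of either sign and any choice of maximizers.

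**Keywords:** robust vehicle routing, time windows, travel-time uncertainty, earliest schedule.

## 1 Introduction

A route that meets its time windows under nominal travel times may miss them once delays occur. Robust optimization guards against this by requiring feasibility for every realization in an uncertainty set. To test that requirement, one must find how late service can be forced to start at each node. Waiting complicates the task, because a delay early in the route may disappear at a customer whose window has not yet opened.

Agra et al. [1] modeled the robust vehicle routing problem with time windows using start times that depend on the realization and satisfy linear inequalities. Munari et al. [2] treated the cardinality-constrained set through recursive equations. Bartolini et al. [3] characterized a worst-case realization for the single knapsack set, arguing from the last node at which service starts at the opening time. For cardinality-constrained sets, Bauerhenne et al. [4] expressed the worst-case start time as a maximum, over the visits so far, of an opening time plus a worst-case subpath duration.

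Recently, Campos et al. [5, Theorem 3.1] gave a characterization for all compact convex sets and based a separation algorithm on it. Their proof starts by solving the recursion for the start times under an arbitrary realization. Explicit solutions of this kind go back to Lindley [6] in queueing theory and were used in routing by Zhang et al. [7].

Solving the recursion turns out to be unnecessary. To bound an *earliest* start time from above, it is enough to exhibit one schedule, and that schedule may be chosen to contain no waiting. The devices involved are classical. Computing times backward from a target is the backward pass of the critical path method [8], and postponing departure to remove waiting appears in Savelsbergh [9]. We view schedules as solutions of linear inequalities, as in [1]. The theorem itself belongs to Campos et al., and this note contributes:

- A proof of the full theorem by substituting one explicit schedule into the timing constraints;
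- A comparison identifying the steps that this removes, both from the original proof and from the shortest alternative we can assemble from earlier work.

Section 2 fixes the notation, and Section 3 states the theorem. Section 4 compares the proofs, and Section 5 concludes. The proof is in Appendix A, followed by an example in Appendix B.

## 2 Problem definition and uncertainty sets

Fix a route $R=(r_0,\dots,r_{m+1})$, whose endpoints represent the depot, and a position $p\in\{1,\dots,m+1\}$. All quantities are indexed by position on the route. Node $r_i$ has time window $[a_i,b_i]$, and a vehicle that arrives early may wait. Let $\ell_i$ be the service time at $r_{i-1}$ plus the nominal travel time from $r_{i-1}$ to $r_i$. Empty sums are zero.

### 2.1 Deterministic problem

The nominal service start times are $\bar\tau_0=a_0$ and $\bar\tau_i=\max\{a_i,\bar\tau_{i-1}+\ell_i\}$. The nominal waiting time at $r_i$ is

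$$\sigma_i=\bar\tau_i-\bar\tau_{i-1}-\ell_i. \tag{1}$$

### 2.2 Uncertainty sets and schedules

A realization $\eta$ assigns a real deviation to the travel time of each arc, and $\eta_i$ denotes the deviation on $(r_{i-1},r_i)$. An uncertainty set $U$ is a nonempty set of realizations. The earliest service start times under $\eta$ are

$$\tau_0(\eta)=a_0,\qquad \tau_i(\eta)=\max\{a_i,\ \tau_{i-1}(\eta)+\ell_i+\eta_i\}. \tag{2}$$

Call $(w_0,\dots,w_p)$ a *schedule for* $\eta$ if

$$w_i\ge a_i\quad(0\le i\le p),\qquad w_i-w_{i-1}\ge \ell_i+\eta_i\quad(1\le i\le p). \tag{3}$$

All that we use about (2) is the meaning of the word "earliest":

$$\tau_p(\eta)\ \text{ is the least value of } w_p \text{ among the schedules for }\eta. \tag{4}$$

Indeed, the times (2) satisfy (3). For any schedule, $w_i\ge\tau_i(\eta)$ holds at $i=0$ and passes from $i-1$ to $i$, since $w_i\ge\max\{a_i,w_{i-1}+\ell_i+\eta_i\}$.

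As in [5], closing times play no part in defining the start times. They are checked afterward: the route is *robust feasible* for its time windows if $\tau_p(\eta)\le b_p$ for all $p$ and all $\eta\in U$.

## 3 Characterization of robust feasibility

The following statement contains Theorem 3.1 of [5]. Our $a_i$, $\ell_i$, $\bar\tau_i$, $\eta^{(s)}$ and $\tau_p^s$ are written there as $w^a_{r_i}$, $s_{r_{i-1}}+\bar t_{r_{i-1}r_i}$, $\tau^0_{r_i}$, $\eta^{(s,p)}$ and $\tau^{r_s}_{r_p}$. Expressions (5) and (6) below are their (13) and (14).

**Theorem 3.1** (Campos, Coelho and Munari). *Let $U$ be a nonempty compact convex set or, more generally, any nonempty set on which the sums $\sum_{i=s+1}^p\eta_i$, $0\le s\le p-1$, attain their maxima. For each such $s$, choose any $\eta^{(s)}\in U$ maximizing this sum, and put*

$$\tau_p^s=\bar\tau_s+\sum_{i=s+1}^p(\ell_i+\sigma_i)+\max_{0\le k\le p}\Big[(a_k-\bar\tau_k)+\sum_{i=k+1}^p\big(\eta_i^{(s)}-\sigma_i\big)\Big]. \tag{5}$$

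*Then the first two terms of (5) add up to $\bar\tau_p$, and the worst-case earliest service start time at $r_p$ is attained and equals*

$$\max_{\eta\in U}\tau_p(\eta)=\max\Big\{a_p,\ \max_{0\le s\le p-1}\tau_p^s\Big\}. \tag{6}$$

*Proof.* Given in Appendix A. □

**Remark.** *The left-hand side of (6) does not involve the maximizers $\eta^{(s)}$. Hence ties may be broken arbitrarily without changing the right-hand side.*

The idea of the proof is to take the right-hand side of (6) as a target time. Given a realization, let the vehicle leave the depot at the moment that brings it to $r_p$ exactly on target without waiting. The term $\tau_p^k$ makes the target late enough that the vehicle finds the window at $r_k$ open. The earliest schedule can only do better.

Applying the theorem at every position tests the robust feasibility of a route with $(m+1)(m+2)/2$ linear maximizations over $U$ and $O(m^3)$ further arithmetic operations. This is the separation procedure of [5], which runs in polynomial time whenever the maximizers can be found in polynomial time.

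## 4 Comparison with earlier proofs

Let

$$D_k(\eta)=\sum_{i=k+1}^p(\ell_i+\eta_i),\qquad 0\le k\le p, \tag{7}$$

be the duration of the subpath from $r_k$ to $r_p$ without waiting. The earlier arguments known to us for general sets pass through the explicit solution of recursion (2),

$$\tau_p(\eta)=\max_{0\le k\le p}\,[a_k+D_k(\eta)]. \tag{8}$$

Campos et al. [5, Appendix A] establish a shifted form of (8) as a lemma, by deriving a second recursion for $\tau_i(\eta)-\bar\tau_i$ and expanding it. They then obtain a worst-case realization from continuity and compactness and select an index attaining its maximum. After treating the index $p$ separately, they compare that realization with a subpath maximizer.

A shorter proof can be assembled from equations (32)–(33) of [5, Appendix B], and it is the simplest earlier route we know. One proves (8) by induction and exchanges the maxima over $\eta$ and $k$. One then applies (8) again to identify $\tau_p^s$ with $\tau_p(\eta^{(s)})$, which places $\tau_p^s$ between the $s$-th term of the exchanged formula and the worst case. This argument does not need convexity either, so we claim no novelty for the weaker hypothesis on $U$.

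Our proof shares two steps with both arguments: cancelling the nominal terms in (5), and using $D_k(\eta)\le D_k(\eta^{(k)})$. Both merely unpack the statement. It replaces formula (8), and the steps built on it, by one substitution into (3) and one sum of those inequalities. In particular, it never computes $\tau_p(\eta)$ for a general realization or asks where the vehicle waits. The only induction left is the line confirming (4), which is not needed if the earliest start time is defined as a minimum over schedules. The saving is substantial relative to the original proof, and smaller relative to the second argument, which is already short.

## 5 Conclusion

We proved the characterization of Campos et al. for every nonempty uncertainty set on which the subpath deviations attain their maxima. Waiting makes the earliest schedule a piecewise linear function of the realization. For bounding the start time at one node, that schedule can be replaced by one that never waits. The replacement is affine in the realization, so each opening time is checked by a single linear maximization.

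## Appendix A Proof of Theorem 3.1

*Proof.* Let $z$ be the right-hand side of (6), and recall that $D_k(\eta)=\sum_{i=k+1}^p(\ell_i+\eta_i)$. By (1), the expression $\bar\tau_k+\sum_{i=k+1}^p(\ell_i+\sigma_i)$ telescopes to $\bar\tau_p$ for every $k\le p$. The first two terms of (5) therefore add up to $\bar\tau_p$ and can be moved inside the maximum with $k$ in place of $s$. This leaves

$$\tau_p^s=\max_{0\le k\le p}\big[a_k+D_k(\eta^{(s)})\big]. \tag{9}$$

*No realization exceeds $z$.* Given $\eta\in U$, set

$$w_k=z-D_k(\eta),\qquad 0\le k\le p. \tag{10}$$

Then $w_k-w_{k-1}=\ell_k+\eta_k$ for $k\ge1$, and $w_p=z\ge a_p$. For $k<p$, the choice of $\eta^{(k)}$ and (9) give

$$w_k\ \ge\ \tau_p^k-D_k(\eta^{(k)})\ \ge\ a_k.$$

Thus $w$ is a schedule for $\eta$, and $\tau_p(\eta)\le z$ by (4).

*Some realization reaches $z$.* By (9), $z=a_k+D_k(\eta)$ for some $k\le p$ and some $\eta\in U$, the term $a_p$ corresponding to $k=p$. Adding the inequalities (3) from position $k$ onward shows that every schedule for this $\eta$ has $w_p\ge a_k+D_k(\eta)=z$. Hence $\tau_p(\eta)\ge z$ by (4). □

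**Remark.** *Schedule (10) serves only as a bound on the earliest schedule and is never driven. It does not matter that it uses the whole realization in advance or that it may overrun a closing time.*

## Appendix B Example

Take $p=2$, opening times $(a_0,a_1,a_2)=(0,10,0)$ and $\ell_1=\ell_2=5$. Let $U$ be the segment joining the deviation vectors $(6,-1)$ and $(0,3)$. The subpath maximizers are $\eta^{(0)}=(6,-1)$ and $\eta^{(1)}=(0,3)$. Expression (9) gives $\tau_2^0=\max\{15,14,0\}=15$ and $\tau_2^1=\max\{13,18,0\}=18$, so $z=18$.

Table 1: Service start times at $(r_0,r_1,r_2)$ for the two endpoints of $U$

| Realization | Total deviation | Earliest schedule (2) | Schedule (10) |
|---|---|---|---|
| $(6,-1)$ | $5$ | $(0,11,15)$ | $(3,14,18)$ |
| $(0,3)$ | $3$ | $(0,10,18)$ | $(5,10,18)$ |

In both rows of Table 1, schedule (10) respects the opening times and reaches $r_2$ at time 18 without waiting. In the second row it serves $r_1$ exactly when the window opens, so no schedule can serve $r_2$ sooner. That realization is therefore a worst case, although its total deviation is the smaller of the two.
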